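# Sharp generalization bounds for convex losses via the width of their subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case Rademacher complexity of convex losses whose subgradients lie in a small set, which may change arbitrarily from one example to the next. Over a Euclidean ball of radius $D$, the complexity on $m$ examples is $O(D\omega/\sqrt m)$, where $\omega$ is the Gaussian width of these sets. The bound contains no dimension and no logarithm, and a matching lower bound holds even for the excess risk of empirical risk minimization. For an arbitrary norm with a strongly convex regularizer, we prove the analogous bound with an extra factor of order at most $\sqrt{\log\log m/\log\log\log m}$, and we show that this factor is attained. Pooling in graph networks and structured prediction serve as examples.

## 1 Introduction

Many learning methods minimize a convex loss over a norm ball. Examples include support vector machines, conditional random fields and convex surrogates for decision problems. Uniform convergence gives the most flexible guarantee for them, because it covers every approximate minimizer, however it was computed. This paper asks which property of a convex loss gives uniform convergence in unbounded dimension, and at exactly what rate.

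Two extreme cases are understood. If the loss depends on one linear score, contraction gives the dimension-free rate $m^{-1/2}$ in every geometry with a strongly convex regularizer (Kakade, Sridharan and Tewari, 2008). If the loss is merely convex and Lipschitz, uniform convergence fails in infinite dimension (Shalev-Shwartz et al., 2009). Even empirical risk minimization (ERM) then needs a sample size linear in the dimension (Feldman, 2016; Carmon, Livni and Yehudayoff, 2024). The subgradients of a single example lie on a segment in the first case, and may fill a ball in the second.

The intermediate cases have been treated in two ways. The vector contraction inequality of Maurer (2016) keeps the rate $m^{-1/2}$, but costs $\sqrt q$ for a loss of $q$ scores. This is essentially the right price for losses that are Lipschitz in the Euclidean norm (Schliserman and Koren, 2025), but it ignores any finer structure. Covering arguments exploit Lipschitz continuity in the maximum norm, but lose powers of $\log m$ (Lei et al., 2019; Foster and Rakhlin, 2019). Such factors separate the upper and lower bounds for pooling in Vardi, Shamir and Srebro (2022), and Behboodi and Cesa (2024) raise the problem of removing them.

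For general subgradient sets over a Euclidean ball, the dual Sudakov inequality and Dudley's integral give the rate $\omega\log m/\sqrt m$. Chaining for uniformly convex bodies (Talagrand, 2005; van Handel, 2018) reduces the logarithm to its square root. These arguments pay for the subgradient set again at every scale, and none of them uses convexity of the loss. Liu and Zhang (2026) recently removed a related logarithm in hypergraph sparsification. To our knowledge, the sharp rate for general convex losses was not known in the Euclidean case or for general norms.

**Contributions.** We settle both cases up to universal constants. Over a Euclidean ball, the rate is the Gaussian width of the subgradient sets divided by $\sqrt m$, and this is also the worst-case rate of ERM. For general norms, the corresponding statement is false. The worst case is larger by a factor of order exactly $\sqrt{\log\log m/\log\log\log m}$.

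Section 2 gives the setting, Section 3 states the theorems, and Section 4 proves them. Section 5 treats two examples, and Section 6 lists the remaining questions.

## 2 Problem Formulation

Equip $\mathbb R^d$ with a norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$, and let $\mathcal W\subset\mathbb R^d$ be compact and convex. The letters $c,C$ denote positive universal constants. Logarithms are natural unless a base is shown.

Let $f(w,z)$ be a loss and $z_1,\dots,z_m$ a sample, with $m\ge2$. Write $f_i=f(\cdot,z_i)$. The risk and the empirical risk are
$$\mathcal E(w)=\mathbb E_z f(w,z),\qquad \mathcal E_m(w)=\frac1m\sum_{i=1}^m f_i(w).$$
With independent uniform signs $\epsilon_i$, the empirical Rademacher complexity is
$$\widehat{\mathcal R}=\frac1m\,\mathbb E_\epsilon\sup_{w\in\mathcal W}\sum_{i=1}^m\epsilon_if_i(w).$$

A function $\Psi$ is *1-strongly convex* if, for all $u,v\in\mathcal W$ and $t\in[0,1]$,
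$$\Psi(tu+(1-t)v)\le t\Psi(u)+(1-t)\Psi(v)-\tfrac12t(1-t)\|u-v\|^2 .$$

In the Euclidean case we measure a bounded set $K$ by its Gaussian width
$$\omega(K)=\mathbb E\sup_{v\in K}|\langle g,v\rangle|,\qquad g\sim N(0,\mathrm{Id}).$$
For a general norm and $L\le\gamma$, call $K$ *$(\gamma,L)$-generated* if there are vectors $x_1,x_2,\dots$ with
$$\|x_j\|_*\le\min\Big\{L,\frac{\gamma}{\sqrt{\log(ej)}}\Big\},\qquad K\subset\Big\{\sum_j\alpha_jx_j:\ \alpha_j\ge0,\ \sum_j\alpha_j\le1\Big\}.\tag{2.1}$$
For example, the convex hull of $q$ vectors of dual norm at most $L$ satisfies (2.1) with $\gamma=L\sqrt{\log(eq)}$.

This notion extends the Gaussian width. By the convex hull form of the majorizing measure theorem (Talagrand, 1987, 2005), every bounded set $K$ in Euclidean space satisfies (2.1) with
$$\gamma=L=C\omega(K).\tag{2.2}$$

## 3 Main Results

We state the upper bounds, then the lower bounds, and then the resulting generalization guarantee. Each statement uses some of the following assumptions.

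1. For each $z$ there is a bounded set $K(z)$ that contains a subgradient at every point. That is, for each $w\in\mathcal W$, some $v\in K(z)$ satisfies $f(u,z)\ge f(w,z)+\langle v,u-w\rangle$ for all $u\in\mathcal W$. We write $K_i=K(z_i)$.
2. The norm is Euclidean, and $\|w\|_2\le D$ on $\mathcal W$.
3. There is a lower semicontinuous, 1-strongly convex function $\Psi:\mathcal W\to[0,D^2]$.
4. Each $K_i$ is $(\gamma_i,L_i)$-generated.

Assumption (1) makes the loss convex and Lipschitz. It imposes no smoothness and no relation between the sets of different examples. Assumption (3) is the usual hypothesis for mirror descent.

**Theorem 1.** Under (1) and (2),
$$\widehat{\mathcal R}\le\frac{CD}{m}\Big(\sum_{i=1}^m\omega(K_i)^2\Big)^{1/2}.$$

Segments recover the bound for generalized linear losses, and $q$-dimensional balls recover the rate $\sqrt{q/m}$. More generally, let $f_i(w)=\phi_i(X_iw)$, where $\phi_i$ is convex and 1-Lipschitz for any norm $\|\cdot\|_\circ$. Then $\omega(K_i)\le\mathbb E\|X_ig\|_\circ$. So Theorem 1 is a contraction inequality for linear predictors with an arbitrary norm on the outputs.

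**Theorem 2.** Under (1), (3) and (4),
$$\widehat{\mathcal R}\le\frac{CD}{m}\Big(\sum_{i=1}^m\gamma_i^2\Big)^{1/2}\sqrt{\frac{\tau}{\log(e\tau)}},\qquad \tau=\log\Big(e+\frac{\sum_iL_i^2}{\sum_i\gamma_i^2}\log m\Big).$$

The last factor is always $O\big(\sqrt{\log\log m/\log\log\log m}\big)$. It is bounded by a constant when $\gamma_i^2\ge cL_i^2\log m$ for all $i$. The next two results show that both theorems are sharp.

**Theorem 3.** Let $1\le b\le m$ be an integer. Suppose that $K$ contains the origin and $2^b$ vectors of Euclidean norm $L$ with pairwise inner products at most $L^2/2$. Then there is a learning problem satisfying (1) and (2), with each $K(z)$ an isometric copy of $K$, such that for every sample of size $m$ some exact minimizer $\hat w$ of $\mathcal E_m$ has
$$\mathcal E(\hat w)-\min_{\mathcal W}\mathcal E\ge\frac{DL}{7}\sqrt{\frac bm}.$$

If $K$ consists of the origin and $2^b$ orthogonal vectors of norm $L$, then $\omega(K)\le2L\sqrt b$. The lower bound therefore has the order of Theorem 1.

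**Theorem 4.** Let $m$ be sufficiently large and $q=\lfloor\frac12\log_2\log m\rfloor$. Equip $\mathbb R^{m\times q}$ with the entrywise maximum norm. There is a polytope $\mathcal W$ satisfying (3) with $D\le C$ on which the losses $f_i(w)=\max_{j\le q}w_{ij}$ have
$$\widehat{\mathcal R}\ge c\sqrt{q/m}.$$

Here (4) holds with $L_i=1$ and $\gamma_i=\gamma:=\sqrt{\log(eq)}$. Theorems 2 and 4 thus show that, given $D$ and a common value $\gamma$, the worst case over all norms is
$$\widehat{\mathcal R}\asymp\frac{D\gamma}{\sqrt m}\sqrt{\frac{\log\log m}{\log\log\log m}}.$$

To pass to generalization, we use the following standard consequence of symmetrization and McDiarmid's inequality (Bartlett and Mendelson, 2002). We assume the measurability and integrability needed for the expectations to exist.

**Lemma 1.** Let the sample be i.i.d., and suppose $|f(w,z)-f(u,z)|\le G$ for all $w,u,z$. With probability at least $1-\delta$, all $w,u\in\mathcal W$ satisfy
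$$\mathcal E(w)-\mathcal E(u)\le\mathcal E_m(w)-\mathcal E_m(u)+4\,\mathbb E\widehat{\mathcal R}+G\sqrt{2\log(1/\delta)/m}.$$

Under (2) or (3), the diameter of $\mathcal W$ is at most $\sqrt8D$. Lemma 1 and Jensen's inequality then give the following.

**Theorem 5.** Let the sample be i.i.d. Assume (1) and (2), and that $\|v\|_*\le L$ on every $K(z)$. With probability at least $1-\delta$, every $w\in\mathcal W$ satisfies
$$\mathcal E(w)-\min_{\mathcal W}\mathcal E\le\mathcal E_m(w)-\min_{\mathcal W}\mathcal E_m+CD\sqrt{\frac{\mathbb E\,\omega(K(z))^2+L^2\log(1/\delta)}{m}}.$$
If (3) replaces (2) and every $K(z)$ is $(\gamma,L)$-generated, the same holds with $\gamma^2\tau/\log(e\tau)$ in place of $\mathbb E\,\omega(K(z))^2$.

Consider Euclidean problems whose subgradient sets have radius at most $L$ and width at most $\omega$, where $\omega\ge L$. Apply Theorem 3 to orthogonal vectors of norm $L/3$, with $b=\min\{m,\lceil\omega^2/L^2\rceil\}$. Together with Theorem 5, this shows that the worst-case excess risk of ERM at constant confidence is $\Theta(D\min\{L,\omega/\sqrt m\})$.

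## 4 Proofs

The upper bounds take three steps. First, we split the law of the maximizing parameter into sub-Gaussian pieces. Second, we reveal such pieces at increasing precision and bound the complexity by an information cost and a distortion. Third, we estimate these two quantities. Convexity lets us pay for the identity of the active subgradient once over all scales.

The first step is an energy increment argument, in the spirit of the entropy-efficient decompositions of Eldan (2020). The second is a form of chaining with mutual information (Asadi, Abbe and Verdú, 2018; Liu, 2025).

### 4.1 Three lemmas

**Lemma 2.** Let $w$ be a random point of $\mathcal W$ with finite range, and let $\Theta$ be 1-strongly convex for some norm $\|\cdot\|$. There is a partition $\mathcal P$ of the range whose entropy $H(\mathcal P)$ and conditional mean $\bar w=\mathbb E[w\mid\mathcal P]$ satisfy
$$H(\mathcal P)\le\mathbb E\Theta(\bar w)-\Theta(\mathbb Ew),\qquad \mathbb E\Big[\exp\frac{\langle x,w-\bar w\rangle^2}{16\|x\|_*^2}\,\Big|\,\mathcal P\Big]\le2\quad\text{for all }x\ne0.$$

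*Proof.* Choose $\mathcal P$ to maximize $\mathbb E\Theta(\bar w)-H(\mathcal P)$. Comparison with the trivial partition gives the first inequality.

Now condition on one cell. Split it into parts of probabilities $t$ and $1-t$, with means $u$ and $v$. The entropy of the split is at most $t\log(e/t)$, so optimality gives
$$\tfrac12t(1-t)\|u-v\|^2\le t\log(e/t).$$
Since $u-\bar w=(1-t)(u-v)$, we get $\|u-\bar w\|^2\le2\log(e/t)$.

Let $Z=\langle x,w-\bar w\rangle/\|x\|_*$. Taking the first part to be $\{Z\ge s\}$, with $s>0$, shows that $\mathbb P(Z\ge s)\le e^{1-s^2/2}$. The same holds for $-Z$. Integrating these tails gives $\mathbb Ee^{Z^2/16}\le1+4e/14<2$. ∎

By (2.2), Assumption (4) also holds in Theorem 1, with $\gamma_i=C\omega(K_i)$. In both theorems we rescale so that
$$D=1,\qquad\sum_i\gamma_i^2=1.$$
Let $x_{i1},x_{i2},\dots$ generate $K_i$, and abbreviate $a=(i,j)$. From now on, $w=w(\epsilon)$ is a maximizer of $\sum_i\epsilon_if_i$. Choose a subgradient of $f_i$ at $w$ of the form $v_i=\sum_j\alpha_{ij}x_{ij}$, with coefficients as in (2.1) that are functions of $\epsilon$.

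Put $N=\lceil\log_2m\rceil$ and $\lambda_k=2^k$. We will construct a filtration $\mathcal G_0\subset\dots\subset\mathcal G_{N+1}$, where $\mathcal G_0$ is trivial and $\mathcal G_{N+1}$ is generated by $\mathcal G_N$ and $\epsilon$. For any such filtration, define
$$w_k=\mathbb E[w\mid\mathcal G_k],\qquad\Delta_k=w_{k+1}-w_k,\qquad p_{a,k}=\mathbb E[\alpha_a\mid\mathcal G_k].$$
Let $I_k$ be the mutual information between $\epsilon$ and $\mathcal G_k$. The information cost and the distortion are
$$\mathcal I=\sum_{k=0}^N\frac{I_{k+1}-I_k}{\lambda_k},\qquad\mathcal D=\sum_{l=0}^N\lambda_lb_l^2,\qquad\text{where }\ b_l^2=\max_{k\le l+1}\sum_a\mathbb E\,p_{a,k}\langle x_a,\Delta_l\rangle^2 .$$
The last summand of $\mathcal I$ is at most $1$, since $I_{N+1}=m\log2$.

**Lemma 3.** $m\widehat{\mathcal R}\le10\sqrt{\mathcal I\mathcal D}$.

*Proof.* Let $F=(f_i(w))_{i\le m}$, $\epsilon^k=\mathbb E[\epsilon\mid\mathcal G_k]$ and $s_k^2=\mathbb E\|F-\mathbb E[F\mid\mathcal G_k]\|_2^2$.

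Suppose a law on the cube has mean $y$ and relative entropy $\kappa$ with respect to the uniform law. The entropy inequality and Hoeffding's lemma give $\|y\|_2^2\le\kappa+\|y\|_2^2/2$. Hence
$$\mathbb E\|\epsilon^{k+1}-\epsilon^k\|_2^2\le\mathbb E\|\epsilon^{k+1}\|_2^2\le2I_{k+1},$$
and therefore
$$m\widehat{\mathcal R}=\sum_{k=0}^N\mathbb E\big\langle\epsilon^{k+1}-\epsilon^k,\,F-\mathbb E[F\mid\mathcal G_k]\big\rangle\le\sum_{k=0}^N\sqrt{2I_{k+1}}\,s_k.\tag{4.1}$$

Given $\mathcal G_k$, draw a copy $w'$ of $w$ independently of $\epsilon$. By symmetry and the subgradient inequality,
$$s_k^2=\sum_i\mathbb E\big(f_i(w)-f_i(w')\big)_+^2\le\sum_i\mathbb E\langle v_i,w-w'\rangle^2 .$$
Expand around $w_k$, where the cross term vanishes, and use $\langle v_i,y\rangle^2\le\sum_j\alpha_{ij}\langle x_{ij},y\rangle^2$. This gives
$$s_k^2\le\sum_a\mathbb E\,\alpha_a\langle x_a,w-w_k\rangle^2+\sum_a\mathbb E\,p_{a,k}\langle x_a,w-w_k\rangle^2 .$$

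Write $w-w_k=\sum_{l\ge k}\Delta_l$, and note that $\mathbb E\alpha_a\langle x_a,\Delta_l\rangle^2=\mathbb Ep_{a,l+1}\langle x_a,\Delta_l\rangle^2$. By Minkowski's inequality, the first sum is at most $(\sum_{l\ge k}b_l)^2$. By orthogonality of martingale increments, the second is at most $\sum_{l\ge k}b_l^2$. Young's convolution inequality now gives
$$\sum_k\lambda_ks_k^2\le2\sum_k\Big(\sum_{l\ge k}2^{-(l-k)/2}\sqrt{\lambda_l}\,b_l\Big)^2\le24\,\mathcal D.$$
Also $\sum_kI_{k+1}/\lambda_k\le2\mathcal I$. Applying Cauchy–Schwarz to (4.1) finishes the proof. ∎

Put $\pi_j=1/(2j^2)$, so that $\sum_j\pi_j\le1$ and $\log(1/\pi_j)\le2\log(ej)$. Define
$$h_{a,l}=\mathbb E\Big[p_{a,l+1}\log\frac{p_{a,l+1}}{p_{a,l}}-p_{a,l+1}+p_{a,l}\Big].\tag{4.2}$$
The integrand is nonnegative. It is taken to be zero when $p_{a,l}=0$, in which case $p_{a,l+1}=0$ almost surely.

**Lemma 4.** We have
$$\sum_a\|x_a\|_*^2\sum_lh_{a,l}\le3,\qquad\sum_a\|x_a\|_*^2\,\mathbb E\max_kp_{a,k}\le3.\tag{4.3}$$
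Moreover, if $Y\ge0$ and $\mathbb E[e^Y-1\mid\mathcal G_l]\le\eta$, then
$$\mathbb E\,p_{a,k}Y\le h_{a,l}+\eta\,p_{a,0}\qquad\text{for all }k\le l+1.\tag{4.4}$$

*Proof.* Fix $a=(i,j)$ and drop it from the notation. The sequence $p_k$ is a martingale in $[0,1]$, so $h_l=\mathbb E[p_{l+1}\log p_{l+1}-p_l\log p_l]$. Thus $\sum_lh_l\le p_0\log(1/p_0)$. Integrating Doob's inequality $\mathbb P(\max_kp_k\ge t)\le p_0/t$ gives $\mathbb E\max_kp_k\le p_0\log(e/p_0)$. Next, $\log y\le y-1$ gives
$$p_0\log(e/p_0)\le\pi_j+p_0\log(1/\pi_j)\le\pi_j+2p_0\log(ej).$$
Multiply by $\|x_{ij}\|_*^2\le\gamma_i^2/\log(ej)$ and sum, using $\sum_jp_{ij,0}\le1$. This proves (4.3).

For $k\le l$, (4.4) follows from $Y\le e^Y-1$. For $k=l+1$, take expectations in Young's inequality
$$p_{l+1}Y\le p_{l+1}\log(p_{l+1}/p_l)-p_{l+1}+p_le^Y.\qquad∎$$

### 4.2 Proof of Theorem 1

Define
$$M=\sum_{i,j}\pi_jx_{ij}x_{ij}^\top,\qquad A_k=\lambda_k(\mathrm{Id}+\lambda_k^2M^2).$$
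Let $(e_r)$ be an orthonormal eigenbasis of $M$, with eigenvalues $\mu_r$. Then $\sum_r\mu_r\le1$.

For $k<N$, obtain $\mathcal G_{k+1}$ by applying Lemma 2 on each atom of $\mathcal G_k$, with $\Theta(u)=\frac12\langle u,A_{k+1}u\rangle$ and the norm defined by $A_{k+1}$. For $0\le k\le N$ and $x\neq0$, we then have
$$\mathbb E\Big[\exp\frac{\langle x,\Delta_k\rangle^2}{16\langle x,A_k^{-1}x\rangle}\,\Big|\,\mathcal G_k\Big]\le2.\tag{4.5}$$
For $k\ge1$, this follows from Lemma 2 and Jensen's inequality, since $\Delta_k=\mathbb E[w-w_k\mid\mathcal G_{k+1}]$. For $k=0$, it follows from $\langle\Delta_0,A_0\Delta_0\rangle\le8$.

*Information cost.* By (4.5), $\mathbb E\langle e_r,\Delta_k\rangle^2\le16/(\lambda_k(1+\lambda_k^2\mu_r^2))$. For $k<N$, the entropy bound in Lemma 2 therefore gives
$$\frac{I_{k+1}-I_k}{\lambda_k}\le\frac{\mathbb E\langle\Delta_k,A_{k+1}\Delta_k\rangle}{2\lambda_k}\le\mathbb E\|\Delta_k\|_2^2+64\sum_r\mu_r\frac{\lambda_k\mu_r}{1+\lambda_k^2\mu_r^2}.$$
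We have $\sum_k\mathbb E\|\Delta_k\|_2^2\le1$. Also $\sum_k\lambda_k\mu/(1+\lambda_k^2\mu^2)\le4$ for every $\mu\ge0$. Hence $\mathcal I\le C$.

*Distortion.* Let $P_{j,l}$ be the projection onto the eigenvectors with $\mu_r\le\pi_j^2/\lambda_l$. For $a=(i,j)$, write $x_a=P_{j,l}x_a+y_{a,l}$. The first components can be summed without any weights:
$$\lambda_l\sum_{i,j}\langle P_{j,l}x_{ij},\Delta_l\rangle^2\le\lambda_l\sum_j\frac{\langle P_{j,l}\Delta_l,MP_{j,l}\Delta_l\rangle}{\pi_j}\le\|\Delta_l\|_2^2.\tag{4.6}$$

For the second components, put
$$\sigma_{a,l}^2=\lambda_l\langle y_{a,l},A_l^{-1}y_{a,l}\rangle=\sum_{r:\ \lambda_l\mu_r>\pi_j^2}\frac{\langle x_a,e_r\rangle^2}{1+\lambda_l^2\mu_r^2}\le\|x_a\|_2^2 .$$
For fixed $r$, at most $1+2\log_2(1/\pi_j)$ indices $l$ satisfy $\pi_j^2<\lambda_l\mu_r\le1$. Over the later indices, the factors $(1+\lambda_l^2\mu_r^2)^{-1}$ sum to at most $4/3$. Therefore
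$$\sum_l\sigma_{a,l}^2\le9\log(ej)\|x_a\|_2^2\le9\gamma_i^2.\tag{4.7}$$
By (4.4) and (4.5), for every $k\le l+1$,
$$\lambda_l\,\mathbb E\,p_{a,k}\langle y_{a,l},\Delta_l\rangle^2\le16\sigma_{a,l}^2(h_{a,l}+p_{a,0}).$$
Combining this with (4.3), (4.6) and (4.7), we obtain
$$\mathcal D\le2\sum_l\mathbb E\|\Delta_l\|_2^2+32\sum_{a,l}\|x_a\|_2^2h_{a,l}+32\sum_ap_{a,0}\sum_l\sigma_{a,l}^2\le2+32(3+9).$$
Lemma 3 completes the proof. ∎

### 4.3 Proof of Theorem 2

No spectral decomposition is available for a general norm. We replace it by noisy measurements of $w$ along the generators that have so far appeared likely to be active.

Let $\bar p_{a,k}=\max_{l\le k}p_{a,l}$ and $\bar p_{a,-1}=0$. Set
$$Q_k=\sum_a\bar p_{a,k}x_ax_a^\top,\qquad\nu_k=\sum_a(\bar p_{a,k}-\bar p_{a,k-1})\|x_a\|_*^2,\qquad T_k=\mathbb E\|w-w_k\|_{Q_k}^2,$$
where $\|u\|_Q^2=\langle u,Qu\rangle$. By (4.3), the series converge almost surely and $\sum_k\mathbb E\nu_k\le3$.

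For $k<N$, pass from $\mathcal G_k$ to $\mathcal G_{k+1}$ in two stages. First reveal
$$Y_k=2\lambda_kQ_k^{1/2}w+g_k,$$
where $g_k$ is a fresh standard Gaussian vector. Then apply Lemma 2 to the conditional law of $w$, with $\Theta=\lambda_{k+1}\Psi$ and the norm $\sqrt{\lambda_{k+1}}\|\cdot\|$, and reveal the cell containing $w$. There are finitely many partitions, so this choice can be made measurably. For $0\le k\le N$, we get
$$\mathbb E\Big[\exp\frac{\lambda_k\langle x,w-w_k\rangle^2}{16\|x\|_*^2}\,\Big|\,\mathcal G_k\Big]\le2.\tag{4.8}$$
The case $k=0$ holds because $\mathcal W$ has diameter at most $\sqrt8$. By Jensen's inequality, (4.8) also holds with $\Delta_k$ in place of $w-w_k$.

*Accuracy of the measurements.* We claim that
$$\sum_{k=0}^N\lambda_kT_k\le C.\tag{4.9}$$
We prove this by telescoping a penalized Gaussian supremum. For a fixed metric, related arguments appear in van Handel (2018), Pathak and Zhivotovskiy (2026) and Zadik (2026). Here the metric grows adaptively, and the regularizer pays for its growth.

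For $u_0\in\mathcal W$, $\lambda>0$ and $Q\succeq0$, define
$$V(u_0,\lambda,Q)=\mathbb E_g\max_{u\in\mathcal W}\Big\{\langle Q^{1/2}g,u-u_0\rangle-\lambda\|u-u_0\|_Q^2-\Psi(u)\Big\}.$$
Then $V\ge-1$ and $V(u_0,\lambda,0)\le0$. The maximizer $\hat u$ is unique, and it depends on $(u_0,g)$ only through $2\lambda Q^{1/2}u_0+g$. Using $\hat u$ as a candidate for the parameter $\lambda/2$ gives
$$\tfrac\lambda2\,\mathbb E_g\|\hat u-u_0\|_Q^2\le V(u_0,\lambda/2,Q)-V(u_0,\lambda,Q).\tag{4.10}$$
We also have
$$V(u_0,\lambda,Q+xx^\top)\le V(u_0,\lambda,Q)+\tfrac12\|x\|_*^2.\tag{4.11}$$

To see (4.11), note that the quadratic penalty only increases. The Gaussian vector becomes $Q^{1/2}g+\xi x$ in law, with $\xi$ an independent standard normal variable. By strong convexity, the old objective at $u$ is at least $\frac12\|u-\hat u\|^2$ below its maximum. So the maximum increases by at most $\xi\langle x,\hat u-u_0\rangle+\frac12\xi^2\|x\|_*^2$, which has mean $\frac12\|x\|_*^2$. By continuity in $Q$, (4.11) extends to convergent sums of rank-one terms.

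Let $\hat u_k$ be the maximizer for $(u_0,\lambda,Q,g)=(w,\lambda_k,Q_k,g_k)$. It is a function of $Q_k$ and $Y_k$, so it is $\mathcal G_{k+1}$-measurable. Put $E_k=\mathbb E\|\hat u_k-w\|_{Q_k}^2$. Since $g_k$ is independent of $(w,Q_k)$, (4.10) and (4.11) give
$$\tfrac12\lambda_kE_k\le\mathbb EV(w,\lambda_{k-1},Q_{k-1})-\mathbb EV(w,\lambda_k,Q_k)+\tfrac12\mathbb E\nu_k,$$
where $\lambda_{-1}=1/2$ and $Q_{-1}=0$. Summing yields $\sum_{k<N}\lambda_kE_k\le5$.

The conditional mean $w_{k+1}$ minimizes the conditional squared error in $\|\cdot\|_{Q_k}$. Applying (4.8) to the terms of $Q_{k+1}-Q_k$, we find
$$T_{k+1}\le E_k+16\,\mathbb E\nu_{k+1}/\lambda_{k+1},\qquad T_0\le16\nu_0 .$$
This proves (4.9).

*Information cost.* Given $\mathcal G_k$, compare the law of $Y_k$ with $N(2\lambda_kQ_k^{1/2}w_k,\mathrm{Id})$. This shows that $Y_k$ adds information at most $2\lambda_k^2T_k$. By Lemma 2 and Jensen's inequality, the cell adds at most $\lambda_{k+1}(\mathbb E\Psi(w_{k+1})-\mathbb E\Psi(w_k))$. Hence
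$$\mathcal I\le2\sum_k\lambda_kT_k+3\le C.$$

*Distortion.* For $k\le l$,
$$\sum_a\mathbb E\,p_{a,k}\langle x_a,\Delta_l\rangle^2\le\mathbb E\|\Delta_l\|_{Q_l}^2\le T_l.\tag{4.12}$$
For $k=l+1$, fix $a$ with $x_a\ne0$. Write $p=p_{a,l}$, $p'=p_{a,l+1}$ and $Z=\lambda_l\langle x_a,\Delta_l\rangle^2/(16\|x_a\|_*^2)$. With $\rho=e^2\sqrt\tau$,
$$p'Z\le\rho\,pZ+\tau\,p'\mathbf 1\{p'>\rho p\}+p'(Z-\tau)_+.$$
We bound the three terms separately.

- The first term, summed over $a$, is controlled by (4.12).
- On $\{p'>\rho p\}$, the integrand in (4.2) is at least $p'(\log\rho-1)$. So the second term has mean at most $\tau h_{a,l}/(\log\rho-1)$.
- By (4.8), $\mathbb E[e^{(Z-\tau)_+}-1\mid\mathcal G_l]\le2e^{-\tau}$. By (4.4), the third term has mean at most $h_{a,l}+2e^{-\tau}p_{a,0}$.

Multiply by $16\|x_a\|_*^2$ and sum over $a$ and $l$. By (4.3) and (4.9),
$$\mathcal D\le C\Big(\sqrt\tau+\frac{\tau}{1+\frac12\log\tau}+1+e^{-\tau}(N+1)\sum_iL_i^2\Big)\le\frac{C\tau}{\log(e\tau)}.$$
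The last step uses $e^\tau=e+\sum_iL_i^2\log m$. Lemma 3 completes the proof. ∎

### 4.4 Proof of Theorem 3

We repeat the code construction of Feldman (2016) in orthogonal blocks. Related constructions appear in Vardi et al. (2022), Magen and Shamir (2023) and Schliserman and Koren (2025).

Index the given vectors as $x_T$, for $T\subset[b]$. Let $n=\lceil2m/b\rceil\le3m/b$ and $\theta=DL/(2\sqrt n)$. Examples are uniform on $[n]\times[b]$. For $w=(w_1,\dots,w_n)$ in the ball of radius $D$, set
$$f(w,(s,t))=\max\Big\{0,\ \max_{T\ni t}\langle x_T,w_s\rangle-\theta\Big\}.$$
Assumption (1) holds with the copy of $K$ in block $s$. The minimum risk is $0$, attained at $w=0$.

Given the sample, let $T_s$ be the set of $t$ for which $(s,t)$ was not drawn, and put $\hat w_s=Dx_{T_s}/(L\sqrt n)$. Then $\|\hat w\|_2=D$ and $f(\hat w,(s,t))=\theta\mathbf 1\{t\in T_s\}$. So $\mathcal E_m(\hat w)=0$. At least half of the examples were not drawn, and hence $\mathcal E(\hat w)\ge\theta/2\ge\frac{DL}7\sqrt{b/m}$. ∎

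### 4.5 Proof of Theorem 4

The notation in this proof is local. Put
$$S=2^q,\qquad p=\frac1{4qS},\qquad r=qp,\qquad R=(mq)^2.$$
For $l=1,\dots,S$, put
$$n_l=\lceil\log^3m\rceil\,(2/p)^{2(l-1)},\qquad\beta_l=\sqrt{\frac{q}{Sn_l}}.$$
Since $S\le\sqrt{\log m}$, we have $n_S=m^{o(1)}$. Also $\beta_{l+1}=p\beta_l/2$ and $\sum_l\beta_l\le2\log^{-3/2}m$.

Let $\mathcal F_l$ be a list of $2^{n_l}$ random $m\times q$ matrices. All entries of all lists are independent Bernoulli($p$) variables. With $\mathbf 1$ the all-ones matrix, define
$$\mathcal W=\operatorname{conv}\Big\{\sum_l\beta_l(\xi_l-p\mathbf 1):\ \xi_l\in\mathcal F_l\Big\}.$$

With probability at least $1-1/m$, the following two properties hold.

- **(i)** Every listed matrix has at most $2rm$ nonzero entries.
- **(ii)** For every $l$, the average $\bar\xi$ of any $R$ distinct members of $\mathcal F_l$ satisfies $\sum_{i,j}\mathrm{kl}(\bar\xi_{ij}\|p)\le n_l$, where $\mathrm{kl}$ is the Bernoulli relative entropy.

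Indeed, by Chernoff's bound, (i) fails with probability at most $S2^{n_S}e^{-rm/3}$. For (ii), a fixed set of $R$ members has at most $(R+1)^{mq}\le e^R$ possible averages. Each has probability at most $\exp(-R\sum_{i,j}\mathrm{kl}(\bar\xi_{ij}\|p))$. So (ii) fails with probability at most $\sum_l2^{n_lR}e^{R-Rn_l}\le Se^{-R}$.

**Step 1: the Rademacher complexity is large.** Translating $\mathcal W$ by a multiple of $\mathbf 1$ does not change $\widehat{\mathcal R}$, so we omit the centering in this step. Let $w^0=0$ and $w^l=w^{l-1}+\beta_l\xi_l$, where $\xi_l\in\mathcal F_l$ maximizes $\sum_i\epsilon_if_i(w^l)$. We average over both the signs and the lists.

Condition on $\epsilon$ and the first $l-1$ lists. For one member $\xi$ of $\mathcal F_l$, the variables
$$\zeta_i=\big(f_i(w^{l-1}+\beta_l\xi)-f_i(w^{l-1})\big)/\beta_l$$
are independent, lie in $[0,1]$, and have means $\bar\zeta_i\le r$. If row $i$ of $w^{l-1}$ is zero, then $\zeta_i$ is Bernoulli with mean in $[r/2,r]$. If the earlier lists satisfy (i), at least $m/2$ rows are zero. In that case $\sum_i\epsilon_i(\zeta_i-\bar\zeta_i)$ has variance $\sigma^2\ge rm/8$.

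We use Kolmogorov's converse exponential inequality (Ledoux and Talagrand, 1991, Lemma 8.1). It states that a sum of independent centered variables bounded by $1$, with variance $\sigma^2$, exceeds $t\sigma$ with probability at least $e^{-t^2}$ whenever $C\le t\le c\sigma$. Take $t=\sqrt{n_l\log2}$. The maximum of the $2^{n_l}$ centered sums then has expectation at least
$$(1-e^{-1})t\sigma-\sigma\ge c\sqrt{n_lrm}.$$
If (i) fails for the earlier lists, this expectation is still nonnegative.

Given the earlier lists, the vector $\bar\zeta\in[0,r]^m$ takes at most $2^{n_1+\dots+n_{l-1}}\le2^{n_l}$ values as $\epsilon$ varies. The finite class bound gives $\mathbb E\sum_i\epsilon_i\bar\zeta_i\ge-r\sqrt{2n_lm}$. This is $o(\sqrt{n_lrm})$ in absolute value, since $r\to0$.

Level $l$ therefore gains at least $c\beta_l\sqrt{n_lrm}=c\sqrt{qm}/(2S)$ in expectation. Summing over $l$ gives $\mathbb E[m\widehat{\mathcal R}]\ge c\sqrt{qm}$. Since $\widehat{\mathcal R}\le1$ always, some realization of the lists satisfies (i), (ii) and $\widehat{\mathcal R}\ge c\sqrt{q/m}$. Fix it.

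**Step 2: a martingale inequality.** Let $\phi(\theta)=\max_{u\in\mathcal W}\langle\theta,u\rangle$. A *walk* is a finite sequence
$$\theta_t=\sum_{s\le t}\eta_sc_se_{a_s},\qquad0\le t\le T.$$
Here the $\eta_s$ are independent uniform signs. The number $c_s$ and the coordinate matrix $e_{a_s}$ depend only on earlier signs. The *cost* of the walk is $v=\sum_sc_s^2$. We claim that
$$v\le1\ \text{almost surely}\quad\Longrightarrow\quad\mathbb E\phi(\theta_T)\le C.\tag{4.13}$$

Let $\theta^*=\max_t|\theta_t|$, taken entrywise. Doob's inequality gives $\mathbb E\|\theta^*\|_2^2\le4$. Fix $l$ and write $n=n_l$. Define
$$X_t^\xi=\langle\theta_t,\xi-p\mathbf 1\rangle\quad(\xi\in\mathcal F_l),\qquad U_l=\max_{\bar\xi}\big\langle\theta^*,|\bar\xi-p\mathbf 1|\big\rangle,$$
where $\bar\xi$ ranges over the averages in (ii). At any time, the $R$ largest values $X_t^\xi$ have average at most $U_l$. So a member with $X_t^\xi>U_l$ is among the $R$ leaders at time $t$.

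For $k=0,\dots,n$, let $t_k$ be the last time at which the accumulated cost is at most $k/n$. These are stopping times, because the step sizes are predictable. Also $\theta_{t_0}=0$ and $t_n=T$.

Suppose $X_T^\xi>U_l$, and take the last $k$ with $X_{t_k}^\xi\le U_l$. Then $\xi$ is a leader at time $t_{k+1}$, and
$$X_T^\xi\le U_l+\big(X_{t_{k+1}}^\xi-X_{t_k}^\xi\big)+\big(X_T^\xi-X_{t_{k+1}}^\xi\big).$$
In the first bracket, the first step contributes at most $1$, and the other steps have total cost at most $1/n$. This bracket is thus at most $1$ plus the maximum of $n2^n$ sub-Gaussian variables with variance proxy $1/n$. The second bracket is at most the maximum of $nR$ sub-Gaussian variables with variance proxy $1$, indexed by $k$ and by the rank at time $t_{k+1}$. Hence $\mathbb E\max_\xi X_T^\xi\le\mathbb EU_l+C\sqrt{\log m}$. Summing with the weights $\beta_l$ gives
$$\mathbb E\phi(\theta_T)\le\mathbb E\sum_l\beta_lU_l+C.$$

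By Cauchy–Schwarz, it remains to prove that $\|\sum_l\beta_lu_l\|_2\le C$ whenever $u_l=|\bar\xi_l-p\mathbf 1|$ with $\bar\xi_l$ as in (ii). We use
$$\mathrm{kl}(y\|p)\ge\frac{(y-p)^2}{2\max\{y,p\}},\qquad\mathrm{kl}(y\|p)\ge\tfrac14(y-p)^2\log\frac1p.$$
The first inequality is standard, and it implies the second when $y\le\sqrt p$. When $y>\sqrt p$, the second follows from $\mathrm{kl}(y\|p)\ge y\log(y/p)-y$ and $p\le e^{-4}$.

Split $u_l=u_l'+u_l''$, where $u_l'$ keeps the entries that are at most $p$. By (ii),
$$\|u_l'\|_2^2\le4pn_l,\qquad\|u_l''\|_2^2\le\frac{4n_l}{\log(1/p)}.$$
The first bound gives $\sum_l\beta_l\|u_l'\|_2\le2\sqrt{pqS}=1$.

Every nonzero entry of $\beta_lu_l''$ exceeds $p\beta_l\ge\sum_{l'>l}\beta_{l'}$. So in each entry, $\sum_l\beta_lu_l''$ is at most twice its first nonzero term. Consequently
$$\Big\|\sum_l\beta_lu_l''\Big\|_2^2\le4\sum_l\beta_l^2\|u_l''\|_2^2\le\frac{16q}{\log(1/p)}\le C.$$
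This proves (4.13).

**Step 3: the regularizer.** We follow the renorming method of Pisier (1975), which Srebro, Sridharan and Tewari (2011) applied to mirror descent.

Take an arbitrary walk. Let block $0$ consist of the steps after which the accumulated cost is at most $1$. For $k\ge1$, let block $k$ consist of the steps after which it lies in $(2^{k-1},2^k]$. Block $k$ begins predictably and has cost at most $2^k$. Apply (4.13) conditionally to each nonempty block. Since $\phi$ is subadditive and positively homogeneous,
$$\mathbb E\phi(\theta_T)\le C\Big(1+\sum_{k\ge1}2^{k/2}\,\mathbb P(v>2^{k-1})\Big)\le C(1+5\,\mathbb E\sqrt v)\le C_0+\tfrac12\mathbb Ev$$
for a universal constant $C_0$.

Define $\Phi(\theta)=\sup\mathbb E[\phi(\theta+\theta_T)-v/2]$, with the supremum over all walks. This function is convex, and $\phi\le\Phi\le\phi+C_0$. Prepending one step to a walk shows that
$$\tfrac12\Phi(\theta+y)+\tfrac12\Phi(\theta-y)\le\Phi(\theta)+\tfrac12\|y\|_1^2$$
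whenever $y$ is a multiple of a coordinate matrix. The left side is convex in $y$, so the inequality holds for every $y$.

On $\mathcal W$, the conjugate $\Phi^*$ is lower semicontinuous and takes values in $[-C_0,0]$. For $u,u'\in\mathcal W$ and all $\theta,y$,
$$\tfrac12\Phi^*(u)+\tfrac12\Phi^*(u')\ge\Big\langle\theta,\frac{u+u'}2\Big\rangle-\Phi(\theta)+\Big\langle y,\frac{u-u'}2\Big\rangle-\tfrac12\|y\|_1^2 .$$
The supremum of the right side is $\Phi^*(\frac{u+u'}2)+\frac18\|u-u'\|_\infty^2$. This is 1-strong convexity at midpoints, which for a bounded function implies it along every segment. So $\Psi=\Phi^*+C_0$ satisfies (3) with $D^2=C_0$. ∎

## 5 Specific Examples

We apply each upper bound to one family of models.

**Pooling in Graph Networks:** Let the rows of $X_i\in\mathbb R^{q\times d}$ be the features of the neighbors of node $i$, each of Euclidean norm at most $B$. Consider the outputs
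$$\sum_tu_t\,P\big(\mathrm{ReLU}(X_iw_t)\big),\qquad\sum_t\|w_t\|_2^2\le R_1^2,\quad\|u\|_2\le R_2.$$
The pooling map is $P(y)=\max_{a\in A}\langle a,y\rangle$ for a compact set $A\subset\mathbb R_+^q$.

Positive homogeneity reduces this class to one channel of unit norm, at the cost of a factor $2R_1R_2$. This reduction appears in Golowich, Rakhlin and Shamir (2018), and for graph networks in Lv (2021). One channel is a maximum of the linear functions $\langle X_i^\top a',w\rangle$ over $0\le a'\le a\in A$. So Theorem 1 gives
$$\widehat{\mathcal R}\le\frac{CR_1R_2}{m}\Big(\sum_i\big(\mathbb E\,P(|X_ig|)\big)^2\Big)^{1/2}.$$

For the power mean of order $r\ge1$, this is at most $CR_1R_2B\sqrt{r/m}$ for every degree $q$. For the mean of the $s$ largest entries, it is at most $CR_1R_2B\sqrt{\log(eq/s)/m}$. Vector contraction gives $\sqrt{q/s}$ in place of $\sqrt{\log(eq/s)}$. These estimates are conditional on all features, so the neighborhoods may overlap.

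**Sparse and Low-Rank Structured Prediction:** The structured hinge loss and the loss of a conditional random field have subgradients in the convex hull of $|\mathcal Y|$ feature differences, where $\mathcal Y$ is the output set. Suppose these differences have dual norm at most $L$.

An $\ell_1$ ball of radius $B$ in $\mathbb R^d$ satisfies (3) with $D\le CB\sqrt{\log(ed)}$. So does a trace-norm ball of $d\times d$ matrices (Kakade, Shalev-Shwartz and Tewari, 2012). If $|\mathcal Y|\ge m^c$, as is typical for sequences and trees, then $\tau$ is bounded. Theorem 2 gives
$$\widehat{\mathcal R}\le CBL\sqrt{\frac{\log(ed)\,\log|\mathcal Y|}{m}}.$$
For smaller output sets, only the iterated logarithmic factor of Theorem 2 is added.

## 6 Conclusions and Future Work

The Rademacher complexity of a convex loss over a Euclidean ball is controlled by the Gaussian width of the subgradients of a single example, with no logarithmic loss. For general norms with a strongly convex regularizer, the worst case is larger by a factor of order $\sqrt{\log\log m/\log\log\log m}$.

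Both statements are sharp in the worst case, and two finer questions remain. For one prescribed set $K$, the packing quantity in Theorem 3 can be smaller than $\omega(K)$, and we do not know the exact rate for every $K$. Also, the polytope in Theorem 4 was built for the purpose. We do not know whether any extra factor is needed for $\ell_1$ or trace-norm balls.
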